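# Existence and Non-existence of Mixing-Preserving Couplings Under α-mixing Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded real stationary sequence with a small first α-mixing coefficient can be coupled closely with an i.i.d. sequence having the same marginal law. We ask whether the coupling can be chosen so that its errors are again α-mixing. In general it cannot. For every nonincreasing subexponential rate, we construct a 16-valued stationary sequence, mixing at that rate, such that no coupling with error probabilities uniformly below a fixed $\delta<10^{-4}$ has α-mixing errors. In contrast, suppose that a bounded stationary sequence of random vectors is absolutely regular, or satisfies $\alpha(n)\le\exp\{-n(\log^*n)^4\}$ for large $n$. Then jointly α-mixing couplings come arbitrarily close to the least mean error of all stationary couplings. Two further examples show that geometric α-mixing guarantees no mixing rate for the errors, and that accurate couplings independent of the past can all fail to be mixing, even for a 1-dependent sequence.

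**AMS subject classification:** 60G10, 37A25.

**Key words and phrases:** Absolute regularity; Coupling; Joining; Parity check; Strong mixing.

## 1 Introduction

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of bounded random vectors with α-mixing coefficients $\alpha_X(n)\to0$. By a *coupling* of $X$ we mean an i.i.d. sequence $X^*=(X_i^*)_{i\ge1}$ with the marginal law of $X_0$, defined together with $X$ on some probability space. The coupling is *stationary* if it is indexed by $\mathbb Z$ and the pairs $(X_i,X_i^*)$ form a strictly stationary sequence. The best accuracy of a stationary coupling is the distance of Ornstein (1974),
$$\bar d(X)=\inf \mathbb E\|X_0-X_0^*\|. \tag{1.1}$$

Couplings are a standard way to transfer limit theorems from independent to dependent data. Constructions under various dependence conditions are due to Berbee (1979), Berkes & Philipp (1979), Bradley (1983), Rio (1995) and Dedecker & Prieur (2004). Theorem 4 of Rio (1995) concerns a σ-field $\mathcal A$ and a variable $\xi$ with values in an interval of length $\ell$. With the help of an independent uniform variable, it produces a copy $\xi^*$ of $\xi$, independent of $\mathcal A$, such that $\mathbb E|\xi-\xi^*|\le2\ell\,\alpha(\mathcal A,\sigma(\xi))$. Applying it at each time, with $\mathcal A$ the past, gives for sequences with values in such an interval
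$$\bar d(X)\le 2\ell\,\alpha_X(1). \tag{1.2}$$

These results bound the size of the errors $X_i-X_i^*$, but not their mixing coefficients. That issue arises in the work of Cheng & De Gooijer (2005) on the Bahadur representation of the local linear $M$-estimator. Assertion iii) in the proof of their Lemma 3.2 states that the coupling errors inherit the α-mixing coefficients of the original sequence. It is deduced from the independence of each new variable from the past. Such a property would be useful, since every inequality for mixing sequences could then be applied to the errors. It is not automatic, because even a function of the past of an i.i.d. sequence can fail to be α-mixing (Andrews, 1984). However, a sequence has many couplings, and one may ask whether *some* accurate coupling has mixing errors. We know of no earlier treatment of this question.

We show that, for bounded stationary sequences, the answer changes near the geometric rate. At every nonincreasing subexponential rate there are sequences with $\bar d(X)$ arbitrarily small for which every coupling with α-mixing errors has error at least $10^{-4}$. If instead $\alpha_X(n)\le\exp\{-n(\log^*n)^4\}$ for large $n$, or if $X$ is absolutely regular at any rate, then restricting (1.1) to jointly α-mixing couplings does not change the infimum. For rates between these two ranges, including geometric rates, we do not settle the existence question. We do show that geometric mixing guarantees no mixing rate for the errors.

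Several ideas in the proofs come from elsewhere. Deterministic relations were hidden in finite-state mixing sequences, for another purpose, by Burton, Denker & Smorodinsky (1996). The Fourier estimate in Lemma 2.3 is a variant of the leftover hash lemma of Impagliazzo, Levin & Luby (1989). The choice of scale in Lemma 2.5 is the usual energy pigeonhole argument, and Example 3.2 uses additive secret sharing. Lemma A.1 is a block coding argument in the style of Ornstein (1974). The last step of Lemma A.3 is the criterion of Kabanov, Liptser & Shiryaev (1977).

Section 2 contains the two main theorems and their proofs. Section 3 gives two further examples, the second of which shows that the deduction of assertion iii) is not valid in general. The appendix contains the lemmas needed for the existence theorem.

We write $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, the supremum being over $A\in\mathcal A$ and $B\in\mathcal B$. The total variation distance $\|\cdot\|_{TV}$ is a supremum over events, and $\beta(\mathcal A,\mathcal B)$ is this distance between the joint law and the product of its marginals. For any sequence $Z$, stationary or not,
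$$\alpha_Z(n)=\sup_j\alpha\big(\sigma(Z_i,i\le j),\sigma(Z_i,i\ge j+n)\big),$$
and $\beta_Z(n)$ is defined likewise. We use without comment that the α- or β-coefficient of a countable family of independent sequences is at most the sum of their coefficients (Bradley, 2005, Section 5). Sums of bits are taken modulo 2, and $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. Finally, $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to a value at most 1.

## 2 Main Results and Their Proofs

The following conditions will be used.

**A1.** *The numbers $a_n$, $n\ge1$, are positive and nonincreasing, and $n^{-1}\log a_n\to0$.*

**A2.** *$X$ is strictly stationary and takes values in a bounded subset of $\mathbb R^p$.*

**A3.** *$X$ is absolutely regular, that is, $\beta_X(n)\to0$.*

**A4.** *$\alpha_X(n)\le\exp\{-n(\log^*n)^4\}$ for all large $n$.*

**Theorem 2.1.** *Under Condition A1, there is a strictly stationary sequence $X$, with $X_0$ uniform on $\{0,\dots,15\}$ and $\alpha_X(n)\le a_n$ for all $n\ge1$, such that every coupling $X^*$, stationary or not, satisfies*
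$$\sup_{i\ge1}\mathbb P(X_i\ne X_i^*)+\alpha_{X-X^*}(n)\ge10^{-4}\qquad\text{for all }n\ge1. \tag{2.1}$$

For instance, one may take $a_n=\varepsilon\exp\{-n/\log(n+2)\}$. Then $\bar d(X)\le30\varepsilon$ by (1.2), while the constant in (2.1) does not depend on $\varepsilon$.

The idea is to plant parity checks along two long periodic sets, one on each side of a random centre. The checks are hard to detect without seeing both sets, so $X$ mixes quickly. An i.i.d. sequence is far from satisfying them, and so the coupling errors must concentrate on a periodic set.

**Construction.** For each *level* $k\ge1$, fix positive integers $w_k,G_k,T_k$ and a number $\pi_k\in(0,1]$. Put
$$J_k=\{lG_kw_k+r:\ 1\le l\le T_k,\ 1\le r\le w_k\},$$
$$N_k=|J_k|=T_kw_k,\qquad M_k=\max J_k=(T_kG_k+1)w_k,\qquad q_k=\frac{\pi_kN_k}{M_k}\le\frac{\pi_k}{G_k}.$$
Assume that $q=\sum_kq_k\le10^{-3}$. Take the following independent ingredients:

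- fair bits $U_i^+,U_i^-,\xi_i^+,\xi_i^-$ for $i\in\mathbb Z$;
- for each level $k$ and each $t\in\mathbb Z$, an indicator that makes $(k,t)$ *active* with probability $\pi_k/M_k$;
- for each $(k,t)$, a *key* $(\kappa_s)_{0\le s<w_k}$ and a *pad* $(\sigma_j)_{j\in J_k}$, both made of fair bits.

An active pair $(k,t)$ is called a *pattern* with centre $t$. For each $j\in J_k$, it *claims* site $t+j$ in layer $+$ and site $t-j$ in layer $-$. A given site in a given layer is claimed at level $k$ with probability at most $q_k$. A claimed site is awarded to the claimant of lowest level, ties going to the nearest centre.

If site $t\pm j$ in layer $\pm$ is awarded to $(k,t)$, use the key and pad of that pattern to set
$$V^\pm_{t\pm j}=\sigma_j+\sum_{s=0}^{w_k-1}\kappa_s\,U^\pm_{t\pm(j-s)}. \tag{2.2}$$
At unclaimed sites set $V_i^\pm=\xi_i^\pm$. Let $X_i$ be the integer with binary digits $(U_i^+,V_i^+,U_i^-,V_i^-)$.

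The sequence $X$ is strictly stationary. Given all ingredients except the pads and the $\xi$'s, the digits $V_i^+$ and $V_i^-$ contain two different fair bits. Hence $X_i$ is uniform.

**Proof of Theorem 2.1.** Take $\pi_k=1$ and $T_k=4^{G_k^3-1}$. By A1, $c_0=\inf_na_n2^{n/2}$ is positive. Choose $G_1,w_1,G_2,w_2,\dots$ in this order so that
$$\frac{\pi_k}{G_k}\le2^{-k}\min\Big\{10^{-3},\ \frac{c_0}{48},\ \min_{l<k}\frac{a_{2M_l}}{24M_l}\Big\}, \tag{2.3}$$
$$2^{-w_k/2}\le\frac{2^{-k}a_{2M_k}}{24},\qquad M_k2^{-w_k}\le\frac{\pi_k}{20}. \tag{2.4}$$
Once $G_k$ is chosen, $M_k$ is a fixed multiple of $w_k$. Thus (2.4) holds for large $w_k$ by A1. Lemma 2.3 below now gives
$$\alpha_X(n)\le\frac{a_n}2+\frac12\sum_{k:\,2M_k\ge n}2^{-k}a_{2M_k}\le a_n.$$

Let $X^*$ be a coupling, $D_i=1\{X_i\ne X_i^*\}$ and $\delta=\sup_i\mathbb ED_i$. Fix $k$ and omit it from the notation. Cut $\{1,\dots,4TGw\}$, which contains $\{1,\dots,3M\}$, into cells of length $w$. Colour the cells periodically with $G$ colours, and let $Z(a)$ be the average of the $D_i$ over the $4N$ sites of colour $a$.

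The set $\Lambda_t$ of Lemma 2.4 consists of two families of intervals of length $2w-1$, each with period $Gw$. It therefore meets at most six colours. By that lemma, with probability at least $1/2$,
$$\max_aZ(a)\ge\frac{N/32}{6\cdot4N}=\frac1{768}.$$
Apply Lemma 2.5 and let $k\to\infty$. Since $G_k\to\infty$, we obtain $3\delta+5\alpha_D(n)\ge1/1536$ for every $n$. As $D_i$ is a function of $X_i-X_i^*$, this implies (2.1). □

**Theorem 2.2.** *Suppose that Condition A2 holds, together with A3 or A4. For every $\varepsilon>0$ there is a stationary coupling $X^*$ such that*
$$\mathbb E\|X_0-X_0^*\|\le\bar d(X)+\varepsilon\qquad\text{and}\qquad\alpha_{(X,X^*)}(n)\to0 .$$
*Under A3, the coupling also satisfies $\beta_{(X,X^*)}(n)\to0$.*

**Proof.** We may assume that $\varepsilon<1$ and that the values of $X$ lie in a set of diameter at most 1. Let $Q$ be a measurable map from this set to a finite subset of it, with $\|Q(x)-x\|\le\varepsilon$. Let $\nu$ be the law of $Q(X_0)$ and $\mathbb A$ its support.

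Lemma A.2 provides an $\mathbb A$-valued sequence $\zeta$ with the following properties, where $\mu_i$ is the conditional law of $\zeta_i$ given $(\zeta_j)_{j<i}$.

i). $(X,\zeta)$ is stationary and α-mixing, and it is absolutely regular under A3. The sequence $\zeta$ is absolutely regular under either condition.

ii). For some $c>0$, $\mathbb P(\zeta_i=a\mid\zeta_j,\,j\ne i)\ge c$ for all $a\in\mathbb A$.

iii). $\mathbb E\|X_0-\zeta_0\|\le\bar d(X)+7\varepsilon$ and $\mathbb E\|\mu_0-\nu\|_{TV}\le\varepsilon$.

For a law $\mu$ on $\mathbb A$ with all masses at least $c$, put $x=(\mu-\nu)_+$ and $y=(\nu-\mu)_+$. With the convention $0/0=0$, define
$$\gamma_\mu(a,b)=1\{a=b\}\min\{\mu(a),\nu(a)\}+\frac{2x(a)y(b)}{\|x\|_1+\|y\|_1},$$
$$K_\mu(a,b)=(1-\varepsilon)\frac{\gamma_\mu(a,b)}{\mu(a)}+\varepsilon\nu(b).$$
Here $\gamma_\mu$ is a maximal coupling of $\mu$ and $\nu$, so the kernel $K_\mu$ carries $\mu$ to $\nu$. The entries of $K_\mu$ are Lipschitz in $\mu$ and bounded away from zero. Bounding relative entropy by the $\chi^2$-divergence, we get
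$$\mathrm{KL}\big(K_\mu(a,\cdot),K_{\mu'}(a,\cdot)\big)\le C\|\mu-\mu'\|_{TV}^2, \tag{2.5}$$
where $C$ depends only on $c$, $\varepsilon$ and $\nu$.

Given $(X,\zeta)$, draw $\eta_i$ from $K_{\mu_i}(\zeta_i,\cdot)$, independently for different $i$. Conditionally on $(\zeta_j,\eta_j)_{j<i}$, the variable $\zeta_i$ has law $\mu_i$, and hence $\eta_i$ has law $\nu$. Thus $\eta$ is i.i.d. Also, $\mathbb P(\eta_0\ne\zeta_0)\le2\varepsilon$ by iii).

Next draw $X_i^*$, again independently, from the law of $X_0$ given $Q(X_0)=\eta_i$. This is a stationary coupling, and $\mathbb E\|X_0-X_0^*\|\le\bar d(X)+10\varepsilon$.

It remains to prove mixing. For $i\ge1$, let $\mu_i'$ be the conditional law of $\zeta_i$ given $\zeta_1,\dots,\zeta_{i-1}$. Modify the construction by using $\mu_i'$ in place of $\mu_i$ for all $i\ge n$. By (2.5) and Pinsker's inequality, applied conditionally on $(X,\zeta)$, the law of $(X,X^*)$ changes in total variation by at most
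$$\varepsilon_n=\mathbb E\min\Big\{1,\Big(C\sum_{i\ge n}\|\mu_i-\mu_i'\|_{TV}^2\Big)^{1/2}\Big\}.$$
Lemma A.3 shows that $\varepsilon_n\to0$.

After the modification, the pairs with index at least $n$ are functions of $(X_j,\zeta_j)_{j\ge1}$ and independent auxiliary variables. The pairs with index at most $-n$ are functions of $(X_j,\zeta_j)_{j\le-n}$ and other such variables. Therefore
$$\alpha_{(X,X^*)}(2n)\le\alpha_{(X,\zeta)}(n)+2\varepsilon_n,$$
and the same inequality holds for β. Property i) completes the proof, after replacing $\varepsilon$ by $\varepsilon/10$. □

We now prove the three lemmas used for Theorem 2.1. The first two concern the sequence defined by (2.2).

**Lemma 2.3.** *For every $n\ge1$,*
$$\alpha_X(n)\le24q\,2^{-n/2}+6\sum_{k:\,2M_k\ge n}\Big(2^{-w_k/2}+M_k\sum_{l>k}q_l\Big).$$

**Proof.** Call the sites $i\le0$ the past and the sites $i\ge n$ the future. A pattern is *left* if its centre is at most $n/2$, and *right* otherwise. A claim is *crossing* if a left pattern makes it in the future or a right pattern makes it in the past.

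Only levels with $2M_k\ge n$ have crossing claims, and all sums over $k$ below are restricted to these levels. At level $k$, crossing claims involve at most $M_k$ possible centres and $M_k$ possible sites on each side.

Define two modified sequences. In $X'$, put $V_i^\pm=\xi_i^\pm$ wherever the winning claim is crossing. In $X''$, discard all crossing claims before making the awards. The past of $X''$ uses only ingredients with index at most $n/2$, and its future uses only ingredients with larger index. They are therefore independent.

The sequences $X'$ and $X''$ can differ only if a crossing claim beats a non-crossing one. At equal levels, the non-crossing claim has the nearer centre. So the beaten claim must have a higher level, and
$$\mathbb P(X'\ne X'')\le\Delta_1:=2\sum_kM_k\sum_{l>k}q_l. \tag{2.6}$$

Let $f$ and $g$ be indicators that depend on finitely many past and future coordinates, respectively. Condition on the set of patterns. Only finitely many patterns win at the relevant sites. We pass from $X$ to $X'$ by replacing their crossing awards, one pattern at a time.

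Consider the step for a left pattern $(k,t)$, with key $\kappa$ and pad $\sigma$. Let $S\neq\emptyset$ be the set of future sites awarded to it, and put $m=\min\{w_k,\min S\}$. Condition further on all ingredients except $\kappa$, $\sigma$, $u=(U_i^+)_{i\ge1}$ and $(\xi_i^+)_{i\in S}$.

The past does not involve $u$, so $f$ is a function of $(\kappa,\sigma)$. The future involves $(\kappa,\sigma)$ only through $v=(V_i^+)_{i\in S}$. Hence $g$ has a finite expansion
$$g=\sum_{I\subset S}\sum_H\hat g(I,H)\chi_I(v)\chi_H(u),\qquad\sum_{I,H}\hat g(I,H)^2\le1,$$
whose coefficients do not depend on $(\kappa,\sigma)$.

After the replacement, the conditional mean of $g$ given $(\kappa,\sigma)$ is $\hat g(\emptyset,\emptyset)$. Before it, by (2.2), this mean is
$$\hat g(\emptyset,\emptyset)+\sum_{\emptyset\ne I\subset S}\pm\,\chi_{I-t}(\sigma)\,\hat g\big(I,H(I,\kappa)\big). \tag{2.7}$$
The signs do not depend on $\sigma$, and
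$$H(I,\kappa)=\Big\{h\ge1:\sum_{i\in I}\kappa_{i-h}=1\Big\},$$
with $\kappa_s=0$ outside $0\le s<w_k$.

Put $i^*=\max I$. For $0\le s<m$, the indicator of $i^*-s\in H(I,\kappa)$ equals $\kappa_s$ plus a function of $\kappa_0,\dots,\kappa_{s-1}$. So $H(I,\kappa)$ determines $\kappa_0,\dots,\kappa_{m-1}$, and it takes any given value with probability at most $2^{-m}$.

The characters $\chi_{I-t}(\sigma)$ are orthonormal. The sum in (2.7) therefore has second moment
$$\sum_{I\ne\emptyset}\sum_H\hat g(I,H)^2\,\mathbb P\big(H(I,\kappa)=H\big)\le2^{-m}.$$
It follows that this step changes $\mathbb Efg$ by at most
$$2^{-m/2}\le2^{-w_k/2}+\sum_{i\in t+J_k,\ i\ge n}2^{-i/2}.$$

Right patterns are handled by the reflection $i\mapsto n-i$, with the two layers exchanged. Summing over the steps and averaging over the set of patterns, we find that the total change is at most
$$2\sum_k\frac{\pi_k}{M_k}\Big(M_k2^{-w_k/2}+N_k\sum_{i\ge n}2^{-i/2}\Big)\le\Delta_2:=2\sum_k2^{-w_k/2}+8q\,2^{-n/2}.$$
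This also applies when $f=1$ or $g=1$. Together with (2.6), it gives $|\mathrm{cov}(f,g)|\le3(\Delta_1+\Delta_2)$ for the sequence $X$. Approximation of general events by cylinder events finishes the proof. □

**Lemma 2.4.** *Fix a level, omit its index, and suppose that $T\ge8$ and $M2^{-w}\le\pi/20$. For $M<t\le2M$, let*
$$\Lambda_t=\{t\pm(j-s):j\in J,\ 0\le s<w\}\subset\{1,\dots,3M\}.$$
*For every coupling $X^*$, with probability at least $\pi/2$ some $\Lambda_t$ contains at least $N/32$ sites with $X_i\ne X_i^*$.*

**Proof.** Let $\mathcal C_t$ be the set of words in $\{0,\dots,15\}^{\Lambda_t}$ whose digits satisfy, for some key $\kappa$, the $N$ equations
$$v^+_{t+j}+\sum_s\kappa_su^+_{t+j-s}=v^-_{t-j}+\sum_s\kappa_su^-_{t-j+s},\qquad j\in J.$$
For a fixed key the equations are linearly independent. So $\mathcal C_t$ contains at most a fraction $2^{w-N}$ of all words.

Since $|\Lambda_t|\le4N$, a Hamming ball of radius $N/16$ contains at most $(64e\cdot16)^{N/16}\le2^{3N/4}$ words. The restriction of $X^*$ to $\Lambda_t$ is uniform. Hence the probability that it lies within distance $N/16$ of $\mathcal C_t$ for some $t\in(M,2M]$ is at most
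$$M2^{w-N/4}\le M2^{-w}\le0.05\pi.$$

On the other hand, some centre $t\in(M,2M]$ is active at this level with probability at least $1-e^{-\pi}\ge0.63\pi$. Given that a particular centre is active, each of its $2N$ claims is contested with probability at most $q$. By Markov's inequality, it loses more than $N/32$ claims with probability at most $64q$. The probability that this happens to some active centre in $(M,2M]$ is thus at most $0.064\pi$.

If a pattern with centre $t$ loses at most $N/32$ claims, then $X$ is within distance $N/32$ of $\mathcal C_t$, by (2.2). Since $0.63-0.064-0.05>1/2$, the triangle inequality gives the result. □

The last lemma bounds the averages of a sequence over many periodic sets at once. It requires neither stationarity nor a mixing rate.

**Lemma 2.5.** *Let $(D_i)_{i\ge1}$ take values in $[0,1]$, with $\mathbb ED_i\le\delta$. Let $w$ and $G$ be positive integers and $R=G^3$. Cut $\{1,\dots,4^RGw\}$ into consecutive cells of length $w$, and colour them periodically by $1,\dots,G$. Let $Z(a)$ be the average of the $D_i$ over the sites of colour $a$. Then, for every $n\ge1$,*
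$$\mathbb E\max_aZ(a)\le3\delta+5\alpha_D(n)+10G^{-1/2}+5n2^{-R}.$$

**Proof.** For $0\le r\le2R$, divide the sites into consecutive blocks of length $2^rGw$. For a block $B$, let $Z_B\in[0,1]^G$ be the vector of colour averages over $B$. Let $e_r\in[0,G]$ be the average of $\mathbb E\|Z_B\|_2^2$ over these blocks.

For $r<2R$, group the blocks into consecutive pairs $(B,B')$. By the parallelogram law, $4(e_r-e_{r+1})$ is the average of $\mathbb E\|Z_B-Z_{B'}\|_2^2$ over the pairs. Choose $r\in[R,2R)$ with $e_r-e_{r+1}\le G/R$. The Cauchy–Schwarz inequality gives
$$\operatorname*{average}_{(B,B')}\ \mathbb E\|Z_B-Z_{B'}\|_1\le2GR^{-1/2}=2G^{-1/2}. \tag{2.8}$$

Fix a pair, with $B$ to the left of $B'$. Define $Z''$ as $Z_{B'}$, but with $D_i$ replaced by zero at the first $n$ sites of $B'$. Then $\|Z''-Z_{B'}\|_1\le n2^{-R}$.

For $\lambda>3\delta$, let $F_b$ be the event $\{\max_{a\le b}Z_B(a)>\lambda\}$, and let $F_b''$ be the same event for $Z''$. Put $u_b=\mathbb P(F_b)$ and $u_0=0$. Then
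$$u_b(1-u_b)\le\mathrm{cov}(1_{F_b},1_{F_b''})+\mathbb P(F_b\triangle F_b'')\le\eta(\lambda),$$
where
$$\eta(\lambda)=\alpha_D(n)+\sum_a\mathbb E\big|1\{Z_B(a)>\lambda\}-1\{Z''(a)>\lambda\}\big|.$$

By Markov's inequality, $0\le u_b-u_{b-1}\le1/3$. If $\eta(\lambda)<2/9$, no $u_b$ lies in $[1/3,2/3]$. The sequence cannot jump over this interval, so $u_G<1/3$ and $u_G\le\frac32\eta(\lambda)$. Thus $u_G\le\frac92\eta(\lambda)$ in every case. Integrating over $3\delta<\lambda\le1$ yields
$$\mathbb E\max_aZ_B(a)\le3\delta+\tfrac92\alpha_D(n)+\tfrac92\,\mathbb E\|Z_B-Z''\|_1. \tag{2.9}$$

Finally, $Z$ is the average of $(Z_B+Z_{B'})/2$ over the pairs. So $\max_aZ(a)$ is at most the average of $\max_aZ_B(a)+\frac12\|Z_B-Z_{B'}\|_1$. The lemma follows from (2.8) and (2.9). □

## 3 Some Further Examples

Theorem 2.2 gives no mixing rate, and it does not make $X_i^*$ independent of the past of $X$. The two examples below address these limitations.

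**Example 3.1.** *Let $\varepsilon>0$, and let $b_n>0$ tend to zero. There is a strictly stationary sequence $X$, with $X_0$ uniform on $\{0,\dots,15\}$ and $\alpha_X(n)\le\varepsilon2^{-n/72}$, such that every coupling with $\sup_i\mathbb P(X_i\ne X_i^*)\le10^{-4}$ satisfies*
$$\limsup_{n\to\infty}\alpha_{X-X^*}(n)/b_n=\infty.$$

**Proof.** Use the construction of Section 2 with $G_k=1$ and $T_k=8$, so that $N_k=8w_k$ and $M_k=9w_k$. Put $a_n=\varepsilon2^{-n/72}$, for which $a_{2M_k}=\varepsilon2^{-w_k/4}$. At each level, first choose $\pi_k$ to satisfy (2.3). Then choose $w_k$ so large that (2.4) holds and
$$\frac1{3M_k}\Big(1+\sum_{n\le3M_k}b_n\Big)\le\frac{\pi_k}k.$$
As before, Lemma 2.3 gives $\alpha_X(n)\le a_n$.

Let $\bar D_k$ be the proportion of disagreements in $\{1,\dots,3M_k\}$. Its mean is at most $10^{-4}$. By Lemma 2.4, it is at least $1/108$ with probability at least $\pi_k/2$. Hence $\mathrm{var}(\bar D_k)/\pi_k$ is bounded away from zero. If $\alpha_{X-X^*}(n)=O(b_n)$, summing covariances would give $\mathrm{var}(\bar D_k)=O(\pi_k/k)$, a contradiction. □

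**Example 3.2.** *For every $\varepsilon>0$ there is a strictly stationary sequence $X$ in $[0,1]$, with $\alpha_X(1)\le\varepsilon$ and $\alpha_X(2)=0$, that has the following property. If each $X_i^*$, $i\ge1$, has the law of $X_0$ and is independent of $(X_1,\dots,X_{i-1})$, then*
$$\sup_{i\ge1}\mathbb E|X_i-X_i^*|+\alpha_{X-X^*}(n)\ge10^{-2}\qquad\text{for all }n\ge1.$$

**Proof.** Take the patterns of Section 2 with $w_k=\pi_k=1$, $T_k=4^{G_k^3-1}$ and $\sum_k1/G_k\le\min\{\varepsilon^2,10^{-3}\}$. Keep only their claims in layer $+$. Take further independent fair bits $\xi_i$ and $s_{i,\ell,r}$, for $i\in\mathbb Z$ and $1\le r\le\ell$. We say that $s_{i,\ell,r}$ is *stored* at time $i-r$.

If $i$ is unclaimed, put $B_i=\xi_i$. Otherwise let $\ell$ be the distance to the nearest centre claiming $i$, of any level, and put
$$B_i=s_{i,\ell,1}+\dots+s_{i,\ell,\ell}. \tag{3.1}$$
List the bit $B_t$, the activity indicators with centre $t$, and the bits stored at time $t$ in a fixed order $x_0=B_t,x_1,x_2,\dots$. Set $X_t=3\sum_{m\ge0}4^{-m-1}x_m$, which determines the whole list.

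We first bound the mixing coefficients. Let $W$ collect the activity indicators and stored bits at positive times. Let $\Phi(W,\xi)$ be the sequence at positive times obtained by ignoring all nonpositive centres. Let $H$ be the set of positive sites claimed by a nonpositive centre. Then
$$(X_i)_{i\ge1}=\Phi(W,\tilde\xi).$$
Here $\tilde\xi_i=\xi_i$ for $i\notin H$, while for $i\in H$ it is the sum (3.1) formed with the nearest nonpositive claiming centre.

Each of these sums contains its own bit stored at time 0. So $\tilde\xi$ consists of independent fair bits and is independent of $(W,H,(X_i)_{i\le-1})$. Since $W$ is independent of $(X_i)_{i\le0}$, we get $\alpha_X(2)=0$.

Now let $f$ be an indicator depending on $(X_i)_{i\le0}$, and $g$ an indicator depending on finitely many $X_i$ with $i\ge1$. Expand $g=\sum_I\hat g_W(I)\chi_I(\tilde\xi)$. Averaging over the $\xi_i$, $i\ge1$, gives
$$\mathrm{cov}(f,g)=\mathbb E\Big[f\sum_{\emptyset\ne I\subset H}\hat g_W(I)\chi_I(\tilde\xi)\Big].$$
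As $H$ and $W$ are independent, the sum has second moment $\sum_{I\ne\emptyset}\mathbb E\hat g_W(I)^2\,\mathbb P(I\subset H)\le q$. Hence $\alpha_X(1)\le\sqrt q\le\varepsilon$.

For the lower bound, let $B_i^*$ be the leading bit of $X_i^*$, which is fair. Put
$$D_i=1\{B_i\ne B_i^*\}=1\{|X_i-X_i^*|\ge1/2\}.$$
Fix $k$, and let $\Gamma_t$ be the event that $t$ is the first active centre of level $k$ in $\{1,\dots,M_k\}$. For $i\in t+J_k$, both $\Gamma_t$ and the value of $B_i$ on $\Gamma_t$ are determined by $X_1,\dots,X_{i-1}$. Therefore $\mathbb ED_i1_{\Gamma_t}=\mathbb P(\Gamma_t)/2$.

In the colouring of Lemma 2.5, the set $t+J_k$ is one quarter of a colour class. Thus $\mathbb E\max_aZ(a)\ge(1-e^{-1})/8>0.07$. Applying that lemma and letting $k\to\infty$, we obtain
$$6\sup_i\mathbb E|X_i-X_i^*|+5\alpha_{X-X^*}(n)\ge0.07. \qquad □$$

**Remark:** For a given $n$, one large level suffices in Example 3.2. The conclusion thus also holds for long finite sequences, which is the setting of assertion iii) of Cheng & De Gooijer (2005). This does not contradict their Bahadur representation. They use the assertion to bound covariances, and covariances can be bounded without it. Indeed, for the recursive coupling behind (1.2), with values in $[0,1]$ and $i<j$,
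$$|\mathrm{cov}(X_i-X_i^*,X_j-X_j^*)|=|\mathrm{cov}(X_i-X_i^*,X_j)|\le2\alpha_X(j-i).$$

## Appendix

We keep the notation $\varepsilon,Q,\nu,\mathbb A$ and the normalization from the proof of Theorem 2.2.

**Lemma A.1.** *Under A2, there are an integer $L$ and an $\mathbb A$-valued sequence $\zeta^0$ with the following properties. The pair $(X,\zeta^0)$ is stationary, and its α- and β-coefficients at lag $n>2L^2$ are at most those of $X$ at lag $n-2L^2$. Moreover,*
$$\mathbb E\|X_0-\zeta_0^0\|\le\bar d(X)+5\varepsilon,\qquad\mathbb E\big\|\mathcal L(\zeta^0_0\mid\zeta^0_j,\,j<0)-\nu\big\|_{TV}\le\varepsilon.$$

**Proof.** Take a stationary coupling $Y$ with $\mathbb E\|X_0-Y_0\|\le\bar d(X)+\varepsilon$. Divide $\mathbb Z$ into intervals by starting a new one at each site independently with probability $1/L$.

On an interval $I$ with $|I|\le L^2$, draw $\zeta_I^0$ from the conditional law of $(Q(Y_i))_{i\in I}$ given $(Q(X_i))_{i\in I}$. For this, use an independent uniform variable attached to the first site of $I$. On longer intervals use fresh independent variables of law $\nu$.

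Each $\zeta_i^0$ depends only on $X$ and on i.i.d. auxiliary variables at sites within distance $L^2$ of $i$. This proves the mixing bounds. If $I_0$ is the interval containing 0, then
$$\mathbb E\|X_0-\zeta_0^0\|\le\bar d(X)+4\varepsilon+\mathbb P(|I_0|>L^2),$$
and the last term tends to zero as $L\to\infty$.

Let $e(m)$ be the mutual information between $(Q(X_i))_{i\le0}$ and $(Q(X_i))_{1\le i\le m}$. It equals the entropy of the second block minus $m$ times the entropy rate. So $e(m)/m$ is bounded and tends to zero.

Condition on the intervals. Let $\phi_i$ be the expected relative entropy, with respect to $\nu$, of the law of $\zeta_i^0$ given its past. Since $\zeta_I^0$ has law $\nu^{\otimes I}$, the chain rule shows that $\sum_{i\in I}\phi_i$ is the mutual information between $\zeta_I^0$ and its past. By the data processing inequality, this is at most $e(|I|)$. Stationarity now gives
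$$\mathbb E\phi_0=\mathbb E\frac1{|I_0|}\sum_{i\in I_0}\phi_i\le\mathbb E\frac{e(|I_0|)}{|I_0|}\to0\qquad(L\to\infty).$$
Pinsker's inequality and convexity give the last assertion for large $L$. □

**Lemma A.2.** *Under A2, together with A3 or A4, there is a sequence $\zeta$ with properties i)–iii) in the proof of Theorem 2.2.*

**Proof.** We replace $\zeta_i^0$ by fresh independent variables of law $\nu$ on a stationary random set $\mathcal E$ of *erased* sites. The set $\mathcal E$ is independent of $(X,\zeta^0)$. It always includes an independent Bernoulli set of density $\varepsilon$, which gives ii) with $c=\varepsilon\min_a\nu(a)$. Its total density will be at most $2\varepsilon$, so iii) follows from Lemma A.1 and convexity.

Under A3 we erase nothing else, and i) is immediate. Assume from now on that A4 holds.

Put $n_0=1$, $n_{k+1}=2^{n_k}$ and $m_k=k^3n_k$. Since $\log^*n=k$ for $n_{k-1}<n\le n_k$, Lemma A.1 gives
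$$\alpha_{\zeta^0}(n_k)\le\exp(-k^4n_k/2)\qquad\text{for large }k. \tag{A.1}$$
Independently for each $k\ge k_0$, place a marker at each site with probability $1/(k^2n_k)$. Let $\mathcal E_k$ be the set of sites $i$ whose distance from the last such marker at or before $i$ is less than $n_k$ or at least $m_k$. Add all the sets $\mathcal E_k$ to $\mathcal E$. The density of $\mathcal E_k$ is at most $k^{-2}+e^{-k}$, so the total added density is at most $\varepsilon$ if $k_0$ is large.

We first show that the indicator sequence of $\mathcal E$ is absolutely regular. Clearly $\beta_{\mathcal E_k}(n)=0$ for $n\ge m_k$. Outside an event of probability at most $k^{-2}+2e^{-k/2}$, the last nonpositive marker lies in $(-m_k/2,-n_k]$ and the first positive marker is at most $m_k/2$. In that case $\mathcal E_k$ has no positive site before the first positive marker, and so its positive part coincides with a fixed function of the positive markers. Hence
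$$\beta_{\mathcal E_k}(1)\le2(k^{-2}+2e^{-k/2}).$$
Summing over $k$ and using dominated convergence, we get $\beta_{\mathcal E}(n)\to0$. It follows that $(X,\zeta)$ is α-mixing.

It remains to show that $\zeta$ is absolutely regular. For every $k\ge k_0$ and every integer $s$,
$$\mathcal E\text{ contains an interval of }n_k\text{ sites that begins in }(s,s+m_k]. \tag{A.2}$$
Indeed, one can start at a marker in this range if there is one, and at $s+m_k$ otherwise.

Fix $\mathcal E$ and $k_1\ge k_0$, and put $t_{k_1}=n_{k_1}$. Given $t_k$, let $t_{k+1}$ be the site following an erased interval of $n_{k+1}$ sites that begins in $(t_k,t_k+m_{k+1}]$. Split the unerased sites of $[t_k,t_{k+1})$ into groups, breaking wherever two successive ones are at distance at least $n_k$.

There are at most $2m_{k+1}$ such groups, and each has at most $m_k$ sites by (A.2). Each group is at distance at least $n_k$ from all earlier groups and from the nonpositive sites.

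A variable $B$ with at most $K$ values satisfies, for every σ-field $\mathcal A$,
$$\beta(\mathcal A,\sigma(B))=\tfrac12\sum_b\mathbb E\big|\mathbb P(B=b\mid\mathcal A)-\mathbb P(B=b)\big|\le K\alpha(\mathcal A,\sigma(B)).$$
Apply this to the groups in succession. The joint law of $(\zeta_i^0)_{i\le0}$ and the values of $\zeta^0$ on all the groups is then within
$$\Delta(k_1)=\sum_{k\ge k_1}2m_{k+1}|\mathbb A|^{m_k}\alpha_{\zeta^0}(n_k)$$
of the product of their separate laws.

Consequently, given $\mathcal E$, the joint law of $(\zeta_i)_{i\le0}$ and $(\zeta_i)_{i\ge n_{k_1}}$ is within $2\Delta(k_1)$ of the product of its two marginals. Each marginal depends only on the corresponding part of $\mathcal E$. Integrating over $\mathcal E$ gives
$$\beta_\zeta(n_{k_1})\le2\Delta(k_1)+\beta_{\mathcal E}(n_{k_1}).$$
Since $\log\big(2m_{k+1}|\mathbb A|^{m_k}\big)=O(k^3n_k)$, (A.1) shows that $\Delta(k_1)\to0$. □

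**Lemma A.3.** *Let $\zeta$ be a stationary, absolutely regular, $\mathbb A$-valued sequence with property ii). Then $\sum_{i\ge1}\|\mu_i-\mu_i'\|_{TV}^2<\infty$ almost surely.*

**Proof.** Let $P$ be the law of $\zeta$, and let $P'$ be the product of the laws of $(\zeta_i)_{i\le0}$ and $(\zeta_i)_{i\ge1}$. We first show that $P\ll P'$.

Suppose that $P'(F)=0$. Let $F_n$ be the set of sequences that can be moved into $F$ by changing coordinates $1,\dots,n-1$. Property ii) gives $c^{n-1}P'(F_n)\le P'(F)=0$. The event $F_n$ does not depend on these coordinates, so
$$P(F)\le P(F_n)\le\beta_\zeta(n)\to0.$$

The likelihood ratio $L_m=\prod_{i=1}^m\mu_i(\zeta_i)/\mu_i'(\zeta_i)$ is a nonnegative $P'$-martingale. It has a finite limit $P'$-almost surely, and hence $P$-almost surely.

Put $h_i=\sum_a\{\mu_i(a)\mu_i'(a)\}^{1/2}$. Then $L_m^{-1/2}/\prod_{i=1}^mh_i$ is a nonnegative $P$-martingale, so it too has a finite limit. It follows that $\prod_{i\ge1}h_i>0$, and therefore $\sum_i(1-h_i)<\infty$, $P$-almost surely. The inequality $\|\mu_i-\mu_i'\|_{TV}^2\le2(1-h_i)$ completes the proof. □
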